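# Optimal Estimation of Eigenvalues of Large Dimensional Precision Matrices Without Spectral Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the eigenvalues of an $N\times N$ precision matrix from $K$ Gaussian samples when $N/K\to c\in(0,\infty)$. G-estimators reach error $1/K$ when the sample eigenvalues split into separate clusters. We determine what is possible when they do not. The optimal error for a multiple eigenvalue is $K^{\vartheta-1+o(1)}$. Here $\vartheta$ is the probability that a planar Brownian motion, started at the corresponding covariance eigenvalue, hits the rest of the population spectrum before leaving an explicit domain. The same harmonic measure gives the optimal exponent of every spectral functional that is analytic on each cluster. A single convex program attains all these exponents without knowing the shape of the spectrum. The lower bound rests on a structural theorem: every invariant test responds to the population eigenvalues through a bounded holomorphic function. We also compute the limit of the direct estimator of Zhou, Xie and Chen, and show that it is inconsistent when clusters overlap.

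**Index Terms:** Precision matrix, random matrix theory, G-estimation, spectral separation, minimax rate, harmonic measure.

## I. Introduction

Adaptive filters, detectors and portfolio rules are built from the precision matrix, and its eigenvalues govern how they perform. When the dimension $N$ is comparable to the sample size $K$, the sample eigenvalues do not converge to their population counterparts and must be corrected.

Mestre [2] obtained such a correction by contour integration, and Yao *et al.* [3] showed that its error is of order $1/K$. Zhou, Xie and Chen [1] gave a closed-form analogue for the precision matrix when $N<K$. These results require *spectral separation*: the population eigenvalue of interest must produce its own cluster of sample eigenvalues. Separation fails once $N/K$ exceeds a threshold, even though the population eigenvalues remain far apart. The simulations in [1] suggest that the direct estimator tolerates this failure, and the case $N>K$ is left open there.

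Two lines of work avoid separation. The first assumes a fixed number of exactly repeated eigenvalues, in which case moment methods reach the rate $1/K$ [4], [5]. A Cramér–Rao bound for a model of this kind is given in [6]. The second allows a general spectrum. El Karoui [7] and Ledoit and Wolf [8] proved consistency without rates, and Kong and Valiant [9] obtained slowly decaying bounds for the whole spectrum. Deitmar [10] proved the rate $K^{-1+\epsilon}$ for traces of functions that are holomorphic on a large enough set. He also pointed out that the Marčenko–Pastur equation gives no direct access to a region around the spectrum. When clusters overlap, every contour that isolates one of them passes through this region.

It has therefore remained unclear whether separation is a limitation of the methods or of the data. This paper settles the question, with three contributions.

1. We find the optimal exponent of the error for each eigenvalue cluster, and more generally for each clusterwise analytic functional, at every ratio $c$. The rate is always polynomial. If the neighbouring clusters have positive width, the rate $K^{-1+o(1)}$ is lost exactly at the separation threshold.
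2. We show that a least-squares version of El Karoui's estimator attains all these exponents simultaneously.
3. We give a formula for the asymptotic bias of the estimator of [1].

The role of harmonic measure in analytic continuation is classical [11], [12], and complex analysis has produced minimax exponents in other inverse problems [13]. Our interpolation arguments follow Walsh [11]. The main new tool is Theorem 1. It combines a Bhattacharyya-type bound, based on cycle statistics like those of [9], with interpolation at randomly chosen population eigenvalues.

Section II sets up the model, Section III states the results, and Section IV proves Theorems 2–4. Section V gives examples and Section VI concludes. The remaining proofs are in the appendices.

## II. Notations, Assumptions and Useful Results

### A. Notations and Assumptions

*1) Notations:* The upper half-plane is $\mathbb C^+$, and "symmetric" means symmetric about $\mathbb R$. Constants $C$ do not depend on $K$. We write "w.h.p." for "with probability tending to one", and $W_1$ for the Wasserstein distance. The covariance matrix $\mathbf R_N$ has eigenvalues $t_1\le\dots\le t_N$, with empirical distribution $H_K$. The precision matrix is $\mathbf M_N=\mathbf R_N^{-1}$.

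*2) Assumptions:*

- **(A1)** $H$ is a probability measure with support $E=E_1\cup\dots\cup E_L\subset(a,b)$, where $0<a<b$ are known. The *clusters* $E_1<\dots<E_L$ are disjoint compact intervals, and any of them may be a single point.
- **(A2)** $c_K=N/K\to c\in(0,\infty)$. The indices $1,\dots,N$ are split into known consecutive blocks $\mathcal N_m$ of sizes $N_m$, with $N_m/N\to H(E_m)$.
- **(A3)** We observe $\mathbf Y=K^{-1/2}\mathbf R_N^{1/2}\mathbf X$, where the $N\times K$ matrix $\mathbf X$ has independent standard Gaussian entries. The model is real ($\beta=1$) or complex ($\beta=2$).

A sequence $(\mathbf R_N)$ is *admissible* if $H_K\to H$ weakly and $\max_m\max_{k\in\mathcal N_m}\operatorname{dist}(t_k,E_m)\to0$. No speed of convergence is assumed, and the eigenvectors are arbitrary.

The main targets are the block means
$$\gamma_m=\frac1{N_m}\sum_{k\in\mathcal N_m}\frac1{t_k}.$$
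When the eigenvalues in block $m$ coincide, $\gamma_m$ is the multiple eigenvalue of $\mathbf M_N$ considered in [1].

Define
$$\Psi(\omega)=1-c\int\frac{t^2}{|t-\omega|^2}\,dH(t),\qquad D=\{\omega\in\mathbb C:\Psi(\omega)<0\}.\tag{1}$$

- **(A4)** $E\subset D$.

Assumption (A4) is a regularity condition and does not involve separation. It is automatic at a point cluster. It holds on an interval cluster if, for example, $H$ has a density bounded below there.

Let $J_m=[\max E_m,\min E_{m+1}]$ for $1\le m<L$. Put $J_0=[0,\min E_1]$ and $J_L=[\max E_L,\infty)$. The separation condition of [1], [2] asks that $\Psi>0$ somewhere on $J_m$. We say that clusters $m$ and $m+1$ *overlap* if $J_m\subset D$.

### B. Useful Results

*1) The limiting spectrum:* Let $\hat{\underline b}(z)=\frac1K\operatorname{tr}(\mathbf Y^H\mathbf Y-z)^{-1}$. By [14], $\hat{\underline b}$ converges in probability, locally uniformly on $\mathbb C^+$, to a function $\underline b$. Moreover, $\omega(z)=-1/\underline b(z)$ is the unique solution in $\mathbb C^+$ of
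$$z=\omega\Big(1+c\int\frac{t}{\omega-t}\,dH(t)\Big).\tag{2}$$
The right side has imaginary part $\Psi(\omega)\operatorname{Im}\omega$. Hence $\omega(\cdot)$ maps $\mathbb C^+$ conformally onto $\mathbb C^+\setminus\overline D$. By [15], $\underline b$ extends continuously to $\mathbb R\setminus\{0\}$, and $\pi^{-1}\operatorname{Im}\underline b$ is the limiting spectral density of $\mathbf Y^H\mathbf Y$ there.

*2) Harmonic measure:* The set $D$ is open, bounded and symmetric. The function $\Psi(x+iy)$ is strictly increasing in $|y|$. So the components of $D$ are simply connected, and every point outside $D$ is the tip of a vertical ray that otherwise avoids $\overline D\cup\mathbb R$.

Let $E^\circ$ be the union of the clusters that are not points, and set
$$h(\omega)=\mathbb P_\omega\{\text{planar Brownian motion hits }E^\circ\text{ before leaving }D\}.\tag{3}$$
The function $h$ is continuous and vanishes outside $D$. It is superharmonic in $D$, harmonic in $D\setminus E^\circ$, and equal to $1$ exactly on $E^\circ$.

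For $0<\theta<1$ let $D_\theta=\{h>\theta\}$. By the maximum and minimum principles, each component of $D_\theta$ meets $E^\circ$ and is simply connected. It is therefore symmetric and meets $\mathbb R$ in an interval.

*3) Blaschke products:* Let $G$ be a bounded, symmetric, simply connected domain. Let $S\subset G\cap\mathbb R$ be a nonempty finite union of nondegenerate compact intervals. Write $u(\omega)$ for the probability of hitting $S$ before leaving $G$. Take a conformal map $\varphi$ of $G$ onto the unit disc that is real on $\mathbb R$. For real nodes $x_j\in G$, set
$$B(\omega)=\prod_j[\omega,x_j],\qquad [\omega,x]=\frac{\varphi(\omega)-\varphi(x)}{1-\varphi(x)\varphi(\omega)}.$$
Then $|B|\le1$ on $G$, and $B$ is real on $G\cap\mathbb R$.

The Green energy $-\iint\log|[x,y]|\,d\nu\,d\nu$ has a unique minimizer $\nu$ among probability measures on $S$. Its minimum $V$ is positive and finite, and $-\int\log|[\omega,x]|\,d\nu(x)=Vu(\omega)$ on $G$ [16, Sec. II.5].

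**Lemma 1.** *For each $n$ there are nodes $x_1,\dots,x_n\in S$ such that the following hold as $n\to\infty$.*

*(i) $n^{-1}\log|B|\to-Vu$ locally uniformly on $G\setminus S$, and $\sup_S|B|\le e^{-nV+o(n)}$.*

*(ii) $\min_j|B'(x_j)|\ge e^{-nV-o(n)}$ and $\min_{i\ne j}|x_i-x_j|\ge e^{-o(n)}$.*

*(iii) Let $0<s<1$, and let $O$ be open with $\{u\ge s\}\subset O$ and $\overline O\subset G$. Let $q$ be holomorphic near $\overline O$. For $k\in\{1,2\}$, let $\Pi$ be the sum of the principal parts of $q/B^k$. Then $|\Pi|\le e^{knV(s+o(1))}$ outside $O$, and $|q/B^k-\Pi|$ obeys the same bound in $O$.*

*Proof:* See Appendix B.

## III. Main Results

Assumptions (A1)–(A4) are in force throughout.

### A. The Response of a Test to the Population Eigenvalues

We begin with the result behind the lower bounds.

**Theorem 1.** *Let $G$ be open with $\overline G\subset D$. There are $C,\delta_0,K_0>0$ with the following property. Let $K\ge K_0$, and let $\mathbf R_N=\operatorname{diag}(t_1,\dots,t_N)$ with $t_i\in(a,b)$ and $W_1(H_K,H)<\delta_0$. Let $\tau$ be any measurable function of $\mathbf Y^H\mathbf Y$ with values in $[-1,1]$. Then there is a holomorphic function $f$ on $G$ such that $|f|\le C$ and*
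$$\Big|\frac{\partial\,\mathbb E\tau}{\partial t_i}-f(t_i)\Big|\le\frac C{K^2}\qquad\text{whenever }t_i\in G.\tag{4}$$

*Proof:* See Appendix A.

### B. The Estimator and Its Rate

For a probability measure $P$ on $[a,b]$, define the residual
$$e(z;P)=1+z\hat{\underline b}(z)-c_K\int\frac{t\,\hat{\underline b}(z)}{1+t\,\hat{\underline b}(z)}\,dP(t).$$
Let $\mathcal Z=\{|\operatorname{Re}z|\le\log K,\ 1/\log K\le\operatorname{Im}z\le\log K\}$, and set
$$\hat H\in\arg\min_P\iint_{\mathcal Z}|e(x+iy;P)|^2\,dx\,dy.\tag{5}$$
The minimum is over probability measures on the grid $\{a+j(b-a)/K:0\le j\le K\}$. This is a convex quadratic program in $K+1$ weights, of the type introduced in [7].

Let $g=(g_1,\dots,g_L)$, where each $g_m$ is holomorphic near $[a,b]$ and real on it. Let $\hat t(p)$ be the quantile function of $\hat H$, and let $I_m=\bigcup_{k\in\mathcal N_m}(\frac{k-1}N,\frac kN]$. The general target and its estimator are
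$$T(g)=\frac1N\sum_m\sum_{k\in\mathcal N_m}g_m(t_k),\qquad \hat T(g)=\sum_m\int_{I_m}g_m(\hat t(p))\,dp.$$
In particular, we estimate $\gamma_m$ by $\hat\gamma_m=\frac N{N_m}\int_{I_m}\hat t(p)^{-1}dp$.

Let $g'$ denote the function equal to $g_m'$ near $E_m$. We say that $g'$ *extends* to an open set $W$ if some holomorphic function on $W$ agrees with $g'$ near $E\cap W$. Define
$$\vartheta(g)=\inf\{\theta\in(0,1):\ g'\text{ extends to }D_\theta\}.\tag{6}$$
Since $D_\theta$ shrinks to $E^\circ$ as $\theta\uparrow1$, we always have $0\le\vartheta(g)<1$.

**Theorem 2.** *For every admissible sequence, every $g$ and every $\epsilon>0$,*
$$|\hat T(g)-T(g)|\le K^{\vartheta(g)-1+\epsilon}\qquad\text{w.h.p.}$$

*Proof:* See Section IV-A.

**Theorem 3.** *Suppose that some $g_m$ is not constant. Let $\tilde T$ be any sequence of estimators based on $\mathbf Y$, possibly depending on $H$. For every $\epsilon>0$ there is an admissible sequence along which*
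$$\limsup_{K\to\infty}\ \mathbb P\big\{|\tilde T-T(g)|\ge K^{\vartheta(g)-1-\epsilon}\big\}\ge\tfrac12 .$$
*If the target is $\gamma_m$ and $E_m$ is a point, this holds with $\liminf$. In that case the sequence can be chosen so that every point cluster is an exactly repeated eigenvalue.*

*Proof:* See Section IV-B.

**Corollary 1.** *The optimal error for $\gamma_m$, in the sense of Theorems 2 and 3, is $K^{\vartheta_m-1+o(1)}$, where*
$$\vartheta_m=\max\Big\{\min_{J_{m-1}}h,\ \min_{J_m}h\Big\}.\tag{7}$$
*If $E_m=\{\lambda_m\}$, then $\vartheta_m=h(\lambda_m)$.*

*Proof:* Take $g_m(t)=1/t$ and $g_l=0$ for $l\ne m$. Then $g'$ fails to extend to $D_\theta$ exactly when some component of $D_\theta$ contains $E_m$ together with $0$ or another cluster. This means that $J_{m-1}$ or $J_m$ lies in $D_\theta$, which gives (7). For a point cluster it happens exactly when $\lambda_m\in D_\theta$, because every component of $D_\theta$ meets $E^\circ$. ∎

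*Remark 1:* For a point cluster, $\vartheta_m=0$ if and only if its component of $D$ contains no interval cluster. So if its neighbours are intervals, the rate $K^{-1+o(1)}$ is achievable exactly when it overlaps neither of them. Apart from the boundary case $\max\Psi=0$, the separation condition is then necessary for this rate, whatever the estimator.

*Remark 2:* The program (5) uses none of $H$, $L$, $D$, $g$ or the block sizes. Its adaptivity comes from the constraint that $\hat H$ be a positive measure.

### C. The Direct Estimator Without Separation

Let $c<1$, and let $\hat\sigma_1<\dots<\hat\sigma_N$ be the eigenvalues of $\mathbf Y\mathbf Y^H$. The estimator of [1] can be written as
$$\breve\gamma_m=\frac1{N_m}\sum_{k\in\mathcal N_m}\Big(\frac{1-c_K}{\hat\sigma_k}-\frac1K\sum_{i\ne k}\frac1{\hat\sigma_i-\hat\sigma_k}\Big).$$
For $s>0$, put
$$A_m(s)=c\int_{E_1\cup\dots\cup E_m}\Big(s-\frac1t\Big)_+dH+c\int_{E_{m+1}\cup\dots\cup E_L}\Big(\frac1t-s\Big)_+dH,$$
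$$\mathcal B(s)=\frac1\pi\int_0^\infty\frac{y^2}{s^2+y^2}\Big(-\Psi\Big(\frac1{s+iy}\Big)\Big)_+dy.$$

**Theorem 4.** *Let $c<1$ and $1\le m<L$. Along every admissible sequence,*
$$\frac1K\sum_{l\le m}N_l(\breve\gamma_l-\gamma_l)\ \longrightarrow\ \min_{s>0}\{A_m(s)+\mathcal B(s)\}$$
*in probability. The limit is positive if clusters $m$ and $m+1$ overlap, and zero otherwise.*

*Proof:* See Section IV-C.

## IV. Proofs of Theorems 2–4

### A. Proof of Theorem 2

Fix $A>b$ with $\overline D\cap\mathbb R\subset[-A,A]$, and let $\Lambda=\overline D\cup[-A,A]$. The only probabilistic input is the following lemma, proved in Appendix C.

**Lemma 2.** *Let $G\supset\Lambda$ be open and let $\epsilon>0$. Then w.h.p., simultaneously for all holomorphic $f$ on $G$,*
$$\Big|\int f\,d(\hat H-H_K)\Big|\le K^{-1+\epsilon}\sup_G|f|.$$

*1) Choice of domains:* Take $\vartheta(g)<\theta<\theta'<\min\{1,\vartheta(g)+\epsilon/2\}$, with $\theta$ different from the values of $h$ at the point clusters. Form $W$ by adding to $D_\theta$ a small disc around each point cluster at which $h<\theta$. The discs are taken disjoint from each other and from $D_\theta$.

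Then $W\supset E$ has finitely many components. Each is simply connected and meets $\mathbb R$ in an interval. The function $g'$ extends to $W$; let $\tilde g$ be a primitive of the extension. By the identity theorem, $\tilde g-g_m$ is constant on the part of $[a,b]$ that lies in the component containing $E_m$.

Let $G_\eta$ be the open $\eta$-neighbourhood of $\Lambda$. It retracts vertically onto an interval, so it is simply connected. Let $S_\eta$ be the closed real $\eta/2$-neighbourhood of $E$. Let $u_\eta$ be the probability of hitting $S_\eta$ before leaving $G_\eta$.

As $\eta\downarrow0$, $u_\eta$ decreases. Its limit is at most the probability of hitting $E$ without first leaving $\Lambda$. Brownian motion started at the tip of a ray hits the ray immediately, so it leaves $\Lambda$ as soon as it leaves $D$. It also avoids given points. Hence $\lim u_\eta\le h$ off $E$.

The nested compact sets $\{u_\eta\ge\theta'\}$ therefore have their intersection inside $W$. Fix $\eta$ and an open set $O$ with
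$$\{u_\eta\ge\theta'\}\subset O,\qquad \overline O\subset W\cap G_\eta .$$

*2) Use of positivity:* Apply Lemma 1 to $(G_\eta,S_\eta)$ with $n=\lceil\log K/(2V)\rceil$. On $[a,b]$ we have $B^2\ge0$. On $S_\eta$, which eventually supports $H_K$, we have $B^2\le K^{-1+o(1)}$. Since $|B|\le1$, Lemma 2 gives w.h.p.
$$\int B^2\,d(\hat H+H_K)\le K^{-1+\epsilon/4+o(1)}.\tag{8}$$

Let $q$ be holomorphic on $W$, take $\Pi$ from Lemma 1(iii) with $k=2$, and put $f=B^2\Pi$. Then $f$ is holomorphic on $G_\eta$, and
$$\sup_{G_\eta}|f|\le K^{\theta'+o(1)},\qquad |q\mathbf 1_O-f|\le K^{\theta'+o(1)}B^2\quad\text{on }[a,b].$$
Apply Lemma 2 to $f$ and use (8) for the remainder. This gives w.h.p.
$$\Big|\int_Oq\,d\hat H-\int q\,dH_K\Big|\le\varepsilon_K,\qquad \varepsilon_K=K^{\theta'-1+\epsilon/4+o(1)}.\tag{9}$$

*3) Matching of quantiles:* Let $t(p)$ be the quantile function of $H_K$. Apply (9) to the indicator of each component of $W$. It follows that $\hat H(\mathbb R\setminus O)\le C\varepsilon_K$, and that $\hat H$ and $H_K$ give each component the same mass up to $C\varepsilon_K$.

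The components meet $\mathbb R$ in disjoint intervals. So, outside a set of $p$ of measure $C\varepsilon_K$, the point $\hat t(p)$ lies in $O$ and in the same component as $t(p)$. For such $p\in I_m$,
$$g_m(\hat t(p))-g_m(t(p))=\tilde g(\hat t(p))-\tilde g(t(p)).$$
Integrate over $p$ and apply (9) to $q=\tilde g$. We obtain $|\hat T(g)-T(g)|\le C\varepsilon_K$, which proves the theorem. ∎

### B. Proof of Theorem 3

Averaging a test over Haar-distributed population eigenvectors turns it into a function of $\mathbf Y^H\mathbf Y$. By Le Cam's two-point argument, it suffices to find pairs of admissible spectra with two properties:

- the laws of $\mathbf Y^H\mathbf Y$ are at total variation distance $o(1)$;
- the targets differ by at least $2K^{\vartheta(g)-1-\epsilon}$.

We start from an admissible reference spectrum in which the block of each point cluster sits exactly at that point. Steps 1–3 treat the case $\vartheta(g)>0$.

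*1) An undetectable motion:* Let $D^0$ be a component of $D$. Let $\varphi_0$ map it conformally onto the unit disc and be real on $\mathbb R$. For $r<1$, put $G=\{|\varphi_0|<r\}$ and $\varphi=\varphi_0/r$. The set $S\subset G$ will be a union of clusters, or of small neighbourhoods of clusters.

Fix a small $\kappa>0$, and take the nodes of Lemma 1 with
$$n=\lfloor(1-4\kappa)\log K/V\rfloor.$$
To each node $x_j$, relocate $M_j=\lceil K^{1-\kappa}\rceil$ eigenvalues from the corresponding block. This changes only $o(K)$ eigenvalues. In Step 2 we add one more node at a point cluster in $G\setminus S$, carrying its whole block.

In both cases the nodes are $K^{-o(1)}$-separated, $M_j\ge K^{1-\kappa}$, and $|B'(x_j)|\ge K^{-1+3\kappa}$. For a function $f$ defined at the nodes, let
$$\Pi_f(\omega)=\sum_j\frac{f(x_j)}{B'(x_j)(\omega-x_j)}.$$
For holomorphic $f$ this is the principal part of $f/B$.

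Given $\omega_0\in\partial G$ and $|\xi|=1$, move the nodes, with the eigenvalues they carry, for unit time according to
$$M_j\dot x_j=\frac1{\log K}\operatorname{Re}\frac{\xi}{B'(x_j)(\omega_0-x_j)}.\tag{10}$$
Here $B$ is formed from the current nodes.

Suppose that no node has yet moved by more than $K^{-\kappa}$. Then each $B'(x_j)$ has changed by a factor $1+O(K^{-\kappa/2})$. So has $B$, on any fixed compact subset of $G$ at positive distance from the nodes. The speeds are therefore $O(K^{-2\kappa})$. Hence the solution exists, and these estimates persist, up to time $1$.

For $f$ real at the nodes, (10) gives
$$\sum_jM_j\dot x_jf(x_j)=\frac{\operatorname{Re}\big(\xi\,\Pi_f(\omega_0)\big)}{\log K}.\tag{11}$$

Now take a test $\tau$ and numbers $r<r_1<r_2<1$. At each time, apply Theorem 1 on $\{|\varphi_0|<r_2\}$. Replacing $f$ by $\frac12(f(\omega)+\overline{f(\bar\omega)})$, we may assume that $f$ is real on $\mathbb R$.

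Inside the curve $\{|\varphi_0|=r_1\}$, the function $f/B-\Pi_f$ is the Cauchy integral of $f/B$ over that curve. Since $|1/B|\le1$ on $D^0\setminus G$, we get $|\Pi_f(\omega_0)|\le C$. By (4) and (11), the time derivative of $\mathbb E\tau$ is $O(1/\log K)$, uniformly in $\tau$. The initial and final laws are thus at total variation distance $O(1/\log K)$.

The time derivative of $NT(g)$ is (11) with $f=g'$. It remains to make $\Pi_{g'}(\omega_0)$ large.

*2) A multiple eigenvalue:* Let $E_m=\{\lambda_m\}\subset D^0$ and $S=E^\circ\cap D^0$. Add the node $x_0=\lambda_m$, with $M_0=N_m$. For the target $\gamma_m$, only this node contributes to $\Pi_{g'}$. By Lemma 1(i),
$$|\Pi_{g'}(\omega_0)|=K^{(1-4\kappa)u(\lambda_m)+o(1)},$$
and $\Pi_{g'}(\omega_0)$ changes by a factor $1+o(1)$ during the motion.

Choose $\xi$ so that $\xi\Pi_{g'}(\omega_0)>0$ initially. For all large $K$, the target then changes by $K^{(1-4\kappa)u(\lambda_m)-1+o(1)}$. Since $u(\lambda_m)\uparrow h(\lambda_m)$ as $r\uparrow1$, it suffices to take $r$ near $1$ and $\kappa$ small. All point clusters remain exactly repeated.

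*3) A general functional:* Fix $0<\theta<\vartheta(g)$. There is a component $D^0$ such that $g'$ does not extend to $D_\theta\cap D^0$. For small $\delta$, let $S$ be the closed real $\delta$-neighbourhood of $E\cap D^0$. Put
$$\theta_*=\inf\{s\in(0,1): g'\text{ extends to }\{u>s\}\}<1.$$

For $r$ near $1$ we have $\theta_*\ge\theta$. Otherwise $g'$ would extend to the sets $\{u>\theta\}$, which increase with $r$ and eventually cover each point of $D_\theta\cap D^0$. These extensions would be compatible, because every component of these sets meets $S$. Fix such an $r$.

We claim that, for the initial nodes,
$$\limsup_{n\to\infty}\frac1{nV}\log\max_{\partial G}|\Pi_{g'}|=\theta_*.\tag{12}$$
Lemma 1(iii) gives the inequality "$\le$". It also shows that the holomorphic functions $f_n=B\,\Pi_{g'}$ satisfy
$$\sup_S|f_n-g'|\le e^{-nV(1-\theta_*-o(1))}.$$

Suppose that (12) fails. Since $|B|=1$ on $\partial G$, there is $\theta_1\in(0,\theta_*)$ with $|f_n|\le e^{nV\theta_1}$ on $\partial G$ for all large $n$. The two-constants theorem gives
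$$\frac1{nV}\log|f_{n+1}-f_n|\le\theta_1(1-u)-(1-\theta_*)u+o(1).$$
So $f_n$ converges locally uniformly on $\{u>\theta_1/(1-\theta_*+\theta_1)\}$, and its limit extends $g'$. This level is smaller than $\theta_*$, a contradiction. Hence (12) holds.

Every large $n$ arises from some $K$. So, along a subsequence of $K$, we can choose $\omega_0$ and $\xi$ with $\xi\Pi_{g'}(\omega_0)=e^{nV(\theta_*+o(1))}$ initially. By the contour formula (19) in Appendix B, the motion changes this number by at most $K^{-\kappa/2}e^{nV(s+o(1))}$, for any fixed $s\in(\theta_*,1)$. This is negligible when $s$ is close to $\theta_*$.

The target therefore changes by at least $K^{(1-4\kappa)\theta-1-o(1)}$, which suffices for $\theta$ near $\vartheta(g)$ and $\kappa$ small. Both spectra have empirical distributions tending to $H$, and their blocks lie within $\delta+o(1)$ of the clusters. To make them admissible, take $\delta=1/j$ at a sufficiently large $K_j$ in the corresponding subsequence. Use the reference spectrum for all other $K$.

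*4) The case $\vartheta(g)=0$:* For a multiple eigenvalue, multiply its block by $1+1/(K\log K)$. In general, choose a nonconstant $g_m$. By analyticity there is a point $x$ within $1/\log K$ of $E_m$ with $|g_m'(x)|\ge K^{-o(1)}$. Place $\lceil K/\log K\rceil$ eigenvalues of block $m$ at $x$, and shift them by $1/K$.

In both cases the Kullback–Leibler divergence between the two laws of $\mathbf Y$ is $O(1/\log K)$, while the target changes by $K^{-1-o(1)}$. ∎

### C. Proof of Theorem 4

Let $F$ be the weak limit of $\frac1K\sum_k\delta_{\hat\sigma_k}$. Since $c<1$, it has a bounded density and compact support in $(0,\infty)$, and $\hat\sigma_1$ stays away from $0$ w.h.p. [15], [18].

Put $w=-\underline b$, $r=N_1+\dots+N_m$ and $p=\lim r/K$. Let $X$ be the compact interval, possibly a point, on which $F((0,x])=p$. Fix $x_0\in X$.

*1) Passage to the limit:* The terms with both indices at most $r$ cancel, so
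$$\frac1K\sum_{l\le m}N_l\breve\gamma_l=\frac1K\sum_{k\le r}\frac{1-c_K}{\hat\sigma_k}-\frac1{K^2}\sum_{k\le r<i}\frac1{\hat\sigma_i-\hat\sigma_k}.\tag{13}$$

We control the small denominators by Stein's integration by parts. Take a smooth $\chi$ with $0\le\chi\le1$ and $|\chi'|\le C/\delta$. Let it equal $1$ within distance $\delta$ of $X$ and vanish beyond distance $2\delta$. By [17], the ordered eigenvalues have density proportional to
$$\prod_{k<i}(\hat\sigma_i-\hat\sigma_k)^\beta\cdot\prod_k\hat\sigma_k^{\beta(K-N+1)/2-1}\cdot\int e^{-\frac\beta2K\operatorname{tr}\mathbf M_N\mathbf U\operatorname{diag}(\hat\sigma)\mathbf U^H}d\mathbf U .$$
This density vanishes when two eigenvalues coincide. For $\hat\sigma_k\in\operatorname{supp}\chi$, the logarithmic derivatives of its last two factors in $\hat\sigma_k$ are $O(K)$. Integrating by parts against $\sum_{k\le r}\chi(\hat\sigma_k)\partial_k$ gives
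$$\mathbb E\sum_{k\le r<i}\frac{\chi(\hat\sigma_k)}{\hat\sigma_i-\hat\sigma_k}\le\frac{CK}\delta+CK\,\mathbb E\sum_k\chi(\hat\sigma_k)+\mathbb E\sum_{k<i}\Big|\frac{\chi(\hat\sigma_i)-\chi(\hat\sigma_k)}{\hat\sigma_i-\hat\sigma_k}\Big|.$$

We have $F(\operatorname{supp}\chi)=O(\delta)$, and $F$ has bounded density. So the right side, divided by $K^2$, has limit $O(\delta\log(1/\delta))$. In the terms weighted by $1-\chi(\hat\sigma_k)$, the denominators exceed $\delta/2$ w.h.p., because $\hat\sigma_r$ and $\hat\sigma_{r+1}$ approach $X$. Letting $K\to\infty$ and then $\delta\to0$, we find that (13) converges in probability to
$$\int_0^{x_0}\Big(\frac{1-c}x-\int_{x_0}^\infty\frac{dF(y)}{y-x}\Big)dF(x)=\int_0^{x_0}\operatorname{Re}w\,dF.\tag{14}$$
To see the equality, integrate $\operatorname{Re}w(x+i\eta)$, cancel the part $y<x_0$ by antisymmetry, and let $\eta\downarrow0$.

*2) The curve $w(x)$:* Equation (2) reads $z=\zeta(w)$, where
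$$\zeta(w)=\frac1w+c\int\frac{dH(t)}{1/t-w},\qquad \operatorname{Im}\zeta(w)=-\frac{\Psi(1/w)}{|w|^2}\operatorname{Im}w.\tag{15}$$
By (A4), this equation persists at $z=x>0$. So $w$ is injective on $(0,\infty)$. Moreover, either $w(x)$ is real with $\Psi(1/w)\ge0$, or $\operatorname{Im}w(x)<0$ with $\Psi(1/w)=0$.

The quantity $\Psi(1/(s+iy))$ has the sign of
$$\Big(\int\frac{dH(t)}{(1/t-s)^2+y^2}\Big)^{-1}-c(s^2+y^2).$$
By Cauchy–Schwarz, the derivative of this expression in $y^2$ is at least $1-c>0$. It is therefore negative exactly for $|y|<v(s)$, for some $v(s)\ge0$.

It follows that $w(x)=s-iv(s)$ with $s=\operatorname{Re}w(x)$. Hence $\operatorname{Re}w$ is injective and continuous. It tends to $\infty$ as $x\downarrow0$ and to $0$ as $x\to\infty$, so it is decreasing. Consequently (14) equals
$$\min_{s>0}\Big\{ps+\int(\operatorname{Re}w-s)_+\,dF\Big\}.$$

*3) Evaluation:* Let $\operatorname{Re}w(x_s)=s$. Take $x_1<x_s$ to the left of the support of $F$, so small that $w_1=w(x_1)>1/a$. Since $dF=-\pi^{-1}\operatorname{Im}w\,dx$,
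$$\int(\operatorname{Re}w-s)_+dF=-\frac1{2\pi}\operatorname{Im}\int_{x_1}^{x_s}(w-s)^2dz=\frac1\pi\operatorname{Im}\int_{w_1}^{s-iv(s)}(w-s)\zeta(w)\,dw.$$
Here we moved the $z$-path into $\mathbb C^+$ and integrated by parts; the boundary terms are real.

Take the last path just below the real axis from $w_1$ to $s$, and then vertically down. By Stieltjes inversion, the horizontal part contributes $c\int(1/t-s)_+dH$. By (15), the vertical part contributes $\mathcal B(s)$. Subtracting the limit of $\frac1K\sum_{l\le m}N_l\gamma_l$ gives the stated formula.

Finally, $A_m(s)=0$ exactly when $1/s\in J_m$, and $\mathcal B(s)=0$ exactly when $1/s\notin D$. The minimum is attained, so it is positive exactly when $J_m\subset D$. ∎

## V. Examples

### A. Point Clusters

If every cluster is a point, then $h\equiv0$. Each $\hat\gamma_m$ has error $K^{-1+o(1)}$ for every $c$, including $c>1$. Unlike in [4], [5], the eigenvalues in a block need not coincide: their spread may tend to zero arbitrarily slowly.

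The non-separated experiment of [1] has equally weighted covariance eigenvalues $1,2,3$ and $c=3/8$. On $[1,2]$,
$$1-\Psi(x)\ge\frac18\Big(\frac1{(x-1)^2}+\frac4{(2-x)^2}\Big)\ge\frac{(1+4^{1/3})^3}8>1.$$
By Theorem 4, the direct estimator overestimates $\gamma_1$ in that experiment by an amount that does not vanish as $K\to\infty$.

### B. A Noise Floor Below Signals of Unequal Power

Let $H=\frac12\delta_1+\frac12\operatorname{Unif}[2,3]$, so that $\gamma_1$ is the inverse noise power. The separation threshold is
$$c_*=\Big(\min_{1<x<2}\int\frac{t^2\,dH(t)}{(t-x)^2}\Big)^{-1}\approx0.18.$$
For $c\le c_*$, the optimal error is $K^{-1+o(1)}$. For $c>c_*$, it is $K^{h(1)-1+o(1)}$ with $0<h(1)<1$. As $c\to\infty$, the domain $D$ increases to the whole plane, so $h(1)\uparrow1$ by recurrence of Brownian motion.

### C. The Trace of the Precision Matrix

For the functional $\frac1N\operatorname{tr}\mathbf M_N$, also considered in [1], formula (6) gives $\vartheta=h(0)$. Since $\Psi(0)=1-c$, this vanishes for $c\le1$. It is positive when $c>1$ and $E_1$ has positive length.

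## VI. Conclusion

The function that defines the separation condition on the real line also defines a domain $D$ in the complex plane. Harmonic measure in $D$ determines how accurately each eigenvalue cluster can be estimated, and one convex program attains that accuracy.

Our rates are sharp up to factors $K^{o(1)}$, and for general functionals the lower bound is proved along a subsequence. The exact subpolynomial factors and the limiting law of the error remain open. The upper bound uses Gaussianity only through Lemma 2.

## Appendix A: Proof of Theorem 1

Write $K\mathbf Y^H\mathbf Y=\sum_it_i\mathbf x_i\mathbf x_i^H$, where the $\mathbf x_i$ are independent standard Gaussian vectors of length $K$. Put $\mathbf Z_i=\mathbf x_i\mathbf x_i^H-\mathbf I_K$ and $d_i=\partial\mathbb E\tau/\partial t_i$. Differentiating the Gaussian density gives
$$t_id_i=\frac\beta2\,\mathbb E[\tau\operatorname{tr}\mathbf Z_i],$$
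and $d_i$ is continuous in $(t_1,\dots,t_N)$. By Montel's theorem we may assume that the $t_i$ are distinct. Let $d[i_1,\dots,i_r]$ be the divided difference of the values $d_i$ at the nodes $t_{i_1},\dots,t_{i_r}$.

*1) An exact identity:* For distinct indices,
$$t_{i_1}\cdots t_{i_r}\,d[i_1,\dots,i_r]=\frac\beta2\,\mathbb E\big[\tau\operatorname{tr}(\mathbf Z_{i_1}\cdots\mathbf Z_{i_r})\big].\tag{16}$$

Both sides integrate $\tau$ against finite measures on the positive semidefinite cone. By uniqueness of Laplace transforms, it suffices to take $\tau=\exp(-\frac\beta2\sum_it_i\mathbf x_i^H\mathbf A\mathbf x_i)$ with $\mathbf A\succeq0$. In that case
$$\mathbb E\tau=\prod_i\det(\mathbf I+t_i\mathbf A)^{-\beta/2},\qquad d_i=-\frac\beta2\,\mathbb E\tau\cdot\operatorname{tr}\mathbf A(\mathbf I+t_i\mathbf A)^{-1}.$$
Under the law tilted by $\tau$, the $\mathbf Z_i$ are independent with means $-t_i\mathbf A(\mathbf I+t_i\mathbf A)^{-1}$. The divided difference of $t\mapsto-\alpha/(1+t\alpha)$ is the product of its values at the nodes. Summing over the eigenvalues $\alpha$ of $\mathbf A$ proves (16).

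*2) A Bessel inequality:* For an index set $I$ of size $r$, let $W_I$ be the average of $\operatorname{tr}(\mathbf Z_{i_1}\cdots\mathbf Z_{i_r})$ over the orderings of $I$. Different sets give orthogonal variables, since the $\mathbf Z_i$ are independent and centred. Also,
$$r!\,\mathbb E|W_I|^2=\sum_\pi\mathbb E\big[\operatorname{tr}(\mathbf Z_1\cdots\mathbf Z_r)\,\overline{\operatorname{tr}(\mathbf Z_{\pi(1)}\cdots\mathbf Z_{\pi(r)})}\big].$$

Expand this using $\mathbb E\,\mathbf Z_{jk}\overline{\mathbf Z_{lm}}=\delta_{jl}\delta_{km}+(2-\beta)\delta_{jm}\delta_{kl}$. The first trace pairs the $2r$ row and column positions of the factors. A permutation $\pi$, together with a choice of covariance term for each factor, defines a second pairing. Its contribution is $K^\ell$, where $\ell$ is the number of loops formed by the two pairings.

Each second pairing arises at most $2r$ times, because it and the starting position of the second trace determine all the choices. By Wick's formula, the sum of $K^\ell$ over all pairings is the $r$th moment of $\chi^2_K$, namely $K(K+2)\cdots(K+2r-2)$. This is at most $2K^r$ if $r^2\le K/2$. For such $r$, Bessel's inequality and (16) give
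$$\sum_{i_1,\dots,i_r\text{ distinct}}d[i_1,\dots,i_r]^2\prod_{j=1}^r\frac{t_{i_j}^2}K\le4r.$$

Define $\|v\|^2=K\sum_iv(i)^2/t_i^2$. By Cauchy–Schwarz, for nonnegative vectors $v_1,\dots,v_r$,
$$\sum_{i_1,\dots,i_r\text{ distinct}}|d[i_1,\dots,i_r]|\prod_jv_j(i_j)\le2\sqrt r\,\prod_j\|v_j\|.\tag{17}$$

*3) Random interpolation:* Let $\omega_0\in\overline G$. Since $\omega_0\in D$, there is $\sigma>0$ such that the function $k(t)=t^2/(|t-\omega_0|^2+\sigma)$ satisfies $c\int k\,dH>1$. For small $\delta_0$ and large $K$, the number $\rho=\frac1K\sum_ik(t_i)$ then exceeds a constant greater than $1$.

Let $\pi(i)=k(t_i)/(K\rho)$. This is a probability vector with entries $O(1/K)$. Choose a disc $U$ around $\omega_0$ such that $|\omega-t|^2\le|\omega_0-t|^2+\sigma$ for all $\omega\in U$ and $t\in[a,b]$. Then
$$\|\pi\|\le C,\qquad \big\|\big(\pi(i)\,|\omega-t_i|\big)_i\big\|\le\rho^{-1/2}\le q<1\quad(\omega\in U).\tag{18}$$

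Cover $\overline G$ by finitely many such discs $U_\alpha$, with vectors $\pi_\alpha$ and a common $q$. Let $n=\lceil A\log K\rceil$, where $A$ is a large constant. Independently for each $\alpha$, draw $n$ independent indices from $\pi_\alpha$. Condition on all the drawn indices being distinct, an event of probability at least $1/2$ for large $K$.

Let $P_\alpha$ be the polynomial of degree less than $n$ that interpolates the $d_i$ at the nodes drawn for $\alpha$. Let $f_\alpha$ be its conditional expectation. We obtain three bounds from (17) and (18).

- *Boundedness.* Newton's formula reads $P_\alpha(\omega)=\sum_{r\le n}d[i_1,\dots,i_r]\prod_{j<r}(\omega-t_{i_j})$. Hence $|f_\alpha|\le C\sum_r\sqrt r\,q^{r-1}\le C$ on $U_\alpha$.
- *Accuracy.* The error $d_i-P_\alpha(t_i)$ is zero if $i$ is a node, and is otherwise $d[i_1,\dots,i_n,i]\prod_j(t_i-t_{i_j})$. The $i$th coordinate vector has norm at most $\sqrt K/a$. Hence $|d_i-f_\alpha(t_i)|\le C\sqrt{Kn}\,q^n$ for $t_i\in U_\alpha$.
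- *Compatibility.* Pass from $P_\alpha$ to $P_{\alpha'}$ by exchanging one node at a time. Exchanging $i$ for $i'$, with the set $I$ of the other $n-1$ nodes fixed, changes the interpolant by $(t_{i'}-t_i)\,d[I,i,i']\prod_{j\in I}(\omega-t_j)$. Hence $|f_\alpha-f_{\alpha'}|\le Cn^{3/2}q^{n-1}$ on $U_\alpha\cap U_{\alpha'}$.

For large $A$, the last two bounds are at most $K^{-2}$.

*4) Gluing:* Let $(\chi_\alpha)$ be a smooth partition of unity near $\overline G$, subordinate to the discs. Put $\tilde f=\sum_\alpha\chi_\alpha f_\alpha$. Then $|\tilde f|\le C$ on $G$, and $|\tilde f(t_i)-d_i|\le K^{-2}$ for $t_i\in G$. Since $\sum_\alpha\bar\partial\chi_\alpha=0$, compatibility gives $|\bar\partial\tilde f|\le CK^{-2}$. The function
$$f(\omega)=\tilde f(\omega)-\frac1\pi\int_G\frac{\bar\partial\tilde f(\zeta)}{\omega-\zeta}\,d^2\zeta$$
is holomorphic on $G$ and differs from $\tilde f$ by $O(K^{-2})$. ∎

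## Appendix B: Proof of Lemma 1

Take Fekete points, that is, maximizers of $\prod_{i\ne j}|[x_i,x_j]|$ on $S^n$. Comparison with $n$ independent samples from $\nu$ shows that their energy per pair is at most $V$. By truncating the kernel, every weak limit of their empirical measures has energy at most $V$, and so equals $\nu$.

This gives the first part of (i). Lower semicontinuity of the kernel gives the second part. It also gives the same bound for $B$ with any two factors removed.

The node $x_j$ maximizes $\prod_{i\ne j}|[x,x_i]|$ over $x\in S$. The $\nu$-average of the logarithm of this product is $-(n-1)V$, so its maximum is at least $e^{-(n-1)V}$. This proves the bound on $B'(x_j)$. Dividing by the upper bound for the product with factors $i$ and $j$ removed gives $|[x_j,x_i]|\ge e^{-o(n)}$, which completes (ii).

For (iii), take a cycle $\Gamma$ in $O\setminus\{u\ge s\}$ with winding number $1$ on $\{u\ge s\}$ and $0$ outside $O$. Then
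$$\Pi(\omega)=\frac1{2\pi i}\oint_\Gamma\frac{q(\zeta)\,d\zeta}{B(\zeta)^k(\omega-\zeta)},\qquad\omega\notin O.\tag{19}$$
By (i), $|B|\ge e^{-nV(s+o(1))}$ on $\Gamma\cup\partial O$. This bounds $\Pi$ outside $O$, and it bounds $q/B^k-\Pi$ on $\partial O$. The maximum principle extends the latter bound to $O$. ∎

## Appendix C: Proof of Lemma 2

Write $\lesssim$ for inequality up to a power of $\log K$, uniformly in $z\in\mathcal Z$. By rotation invariance we may take $\mathbf Y^H\mathbf Y=\frac1K\sum_it_i\mathbf x_i\mathbf x_i^H$. Let $\mathbf Q_i$ be the resolvent of this sum with the $i$th term removed. Put $q_i=\frac1K\mathbf x_i^H\mathbf Q_i\mathbf x_i$ and $\psi_t(q)=tq/(1+tq)$. The Sherman–Morrison formula gives
$$e(z;H_K)=\frac1K\sum_i\big(\psi_{t_i}(q_i)-\psi_{t_i}(\hat{\underline b})\big).$$

The points $q_i$, $\frac1K\operatorname{tr}\mathbf Q_i$ and $\hat{\underline b}$ lie in the half-plane $\operatorname{Im}(zq)\ge0$. There $|1+tq|\ge\operatorname{Im}z/|z|$, so $|\psi_t'|+|\psi_t''|\lesssim1$. Given the other vectors, $q_i$ has mean $\frac1K\operatorname{tr}\mathbf Q_i$ and variance $\lesssim1/K$. This mean differs from $\hat{\underline b}$ by at most $1/(K\operatorname{Im}z)$. Taylor's formula therefore gives $|\mathbb E\,e(z;H_K)|\lesssim1/K$.

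The Gaussian Poincaré inequality gives $\operatorname{Var}\hat{\underline b}\lesssim K^{-2}$. Also, $e(z;H_K)$ is a function of $\hat{\underline b}$ with Lipschitz constant $\lesssim1$. Hence $\mathbb E|e(z;H_K)|^2\lesssim K^{-2}$. Rounding $H_K$ to the grid changes $e$ by $\lesssim1/K$. By the definition (5) of $\hat H$,
$$\mathbb E\iint_{\mathcal Z}|e(z;\hat H)-e(z;H_K)|^2\lesssim K^{-2}.$$

Let $\Delta(\omega)=\int(t-\omega)^{-1}d(\hat H-H_K)$ and $\hat\omega=-1/\hat{\underline b}$. The difference of the residuals is the holomorphic function $-c_K\hat\omega(z)\Delta(\hat\omega(z))$. By the mean value inequality, it is at most $K^{-1+\epsilon}$ w.h.p. on each compact subset of $\mathbb C^+$, for every $\epsilon>0$.

Now $\hat\omega$ converges to a conformal map onto $\mathbb C^+\setminus\overline D$. By Rouché's theorem, each compact subset of $\mathbb C^+\setminus\overline D$ is covered w.h.p. by the $\hat\omega$-image of a fixed compact set. Together with conjugation, this shows that $|\Delta|\le K^{-1+\epsilon}$ w.h.p. on compact subsets of $\mathbb C\setminus(\overline D\cup\mathbb R)$, for every $\epsilon>0$.

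The same statement holds on compact subsets of $\mathbb C\setminus\Lambda$. Indeed, $\Delta$ is holomorphic and locally bounded there, uniformly in $K$. So $\log|\Delta|$ is at most its average over a circle of fixed small radius. The part of that circle within distance $\eta$ of $\mathbb R$ has proportion $O(\sqrt\eta)$, and $\eta$ can be taken arbitrarily small.

Finally, take a cycle in $G\setminus\Lambda$ that winds once around $\Lambda$ and not around any point outside $G$. Cauchy's formula gives
$$\int f\,d(\hat H-H_K)=-\frac1{2\pi i}\oint f\Delta\,d\omega,$$
and the lemma follows. ∎
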